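\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\DTB}{\texttt{DTB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Competing Bandits in Large Non-Stationary Matching Markets:\\ Paying Only for One's Own Changes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the preferences of many agents change asynchronously, a matching market may never be stationary, and one change can move the stable partner of every agent. Known regret bounds therefore charge each agent for the changes of the others. We show that this charge can be avoided. We give a decentralized algorithm, Decentralized Truncating Bandits (\DTB), for markets with arbitrary arm priorities, in which agents may stay idle and share a random seed. It needs no black board, and it handles both drift and abrupt changes. Its guarantee for each agent, against the current agent-optimal stable matching, is in terms of that agent's own gaps and changes. Suppose that the market has degree $d$, gaps are at least $\Delta$, and each of $N$ agents has $S$ stationary pieces, each long enough to be measured. Then every agent has regret $\widetilde O(\sqrt{dST}/\Delta)$, which in $d$, $S$ and $T$ is the optimal rate for an agent with no competitors. If gains in one round may not offset losses in another, we show that the minimax regret for large $T$ is
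\[
\widetilde\Theta\Big(\min\Big\{\sqrt{NdST}/\Delta,\ (dS/\Delta^2)^{1/3}\,T^{2/3}\Big\}\Big),
\]
even for a central platform. So the cost of competition grows like $\sqrt N$ up to a critical market size, and then stops growing. We also determine the optimal trade-off between the regret of stationary agents and that of changing agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Participants in a matching platform learn what they like from repeated matches, and what they like changes over time. \citet{ghosh} introduced a decentralized bandit model of this situation and identified its characteristic difficulty, which they called \emph{forced exploration}. In their algorithm, \texttt{DNCB}, an agent can exploit only while every higher ranked agent is exploiting. An agent with constant, well separated means can thus suffer linear regret because someone above it is volatile. The other main guarantee for changing preferences, due to \citet{muthirayan}, is of order $\sqrt{LT}$, where $L$ counts the changes of \emph{all} agents.

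Neither guarantee survives in a large market. If there are more agents than rounds and each changes its mind once, then $L>T$, and at any moment some agents are acting on outdated preferences. The benchmark itself is sensitive to them, since one agent's change can start a chain of displacements through the whole market. We ask whether an agent can still be promised its stable reward, up to a loss determined by its own environment. We show that it can, and we find the optimal loss.

\textbf{Model Overview:} There are $N$ agents and $k$ arms. Each arm has its own fixed priority order over agents. Each agent finds at most $d$ arms acceptable, and each arm is acceptable to at most $d$ agents. Complete markets are the case $d=\max\{N,k\}$. In every round an agent pulls an arm or stays idle, and sees only its own outcome. We compare its reward with its reward in that round's agent-optimal stable matching. The \emph{regret} $R_j$ is the sum of the differences, as in \citet{ghosh}. The \emph{shortfall} $R_j^+$ is the sum of their positive parts. Small regret says that the agent gets its due in total. Small shortfall says that it gets its due at the right times.

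\textbf{Why is this model challenging?} The usual approach is to detect a change, relearn, and recompute the stable matching. Here each detection takes many rounds, during which many more changes occur. The agents responsible cannot step aside in time, because they do not yet know that they have changed. Even with known preferences, deferred acceptance may need more than $T$ rounds to terminate when $N$ is large. A successful algorithm must therefore work without ever reaching the current stable matching.

\subsection{Our Contributions}

\subsubsection{Algorithms}
In \DTB, all agents measure their preferences at common random times, called snapshots. Each agent keeps the initial part of its ranking on which its last $q$ snapshots agree, and proposes down this list. With $q=1$, every agent whose own total variation is at most a chosen budget $V\ge1$ has regret $\widetilde O(\sqrt{dVT}/\Delta)$, plus the number of rounds in which its own ranking cannot be measured (Theorem~\ref{thm:regret}). With $q\approx1/\alpha$, an agent with $S_j$ stationary pieces has shortfall
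\[
\widetilde O\big(\alpha T+dS_j/(\alpha^2\Delta^2)\big)
\]
(Theorem~\ref{thm:shortfall}). The other agents may change very often, or be exactly indifferent between arms. We only need their means not to oscillate within a single measurement, and some such condition is necessary. These results cover general markets, abrupt changes and variation budgets, which \citet{ghosh} left open.

\subsubsection{Technical novelty}
We start from a classical fact: an agent who truncates its true ranking cannot hurt other agents. The intersection of several snapshots is a truncation of each of them. So a single run of deferred acceptance protects an agent against \emph{all} of the last $q$ snapshots at once, provided its own list has survived, and it does so before the run terminates.

The snapshots are random samples of the agent's stable reward, which it never observes. For regret, this makes the reward in one epoch match, in expectation, the stable reward of an earlier epoch, and the sum telescopes. For shortfall, the agent loses only when its stable partner is better than in all recent samples. Such records are rare for every sequence of stable matchings. Neither argument counts the changes of other agents.

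\subsubsection{Lower bounds}
We prove that the price $1/(\alpha^2\Delta^2)$ per change is necessary if stationary agents are to lose at most $\alpha T$ (Theorem~\ref{thm:lower}). The same construction determines the minimax shortfall up to logarithmic factors in $N$, $d$, $S$, $\Delta$ and $T$ (Theorem~\ref{thm:minimax}). It uses a serial dictatorship and applies to centralized policies.

\section{Related work}

\paragraph{Bandits and Matching Markets}
\citet{liu20} formulated stable regret for the markets of \citet{gs}. Decentralized algorithms for stationary preferences were developed by \citet{ucbd3}, \citet{liu21}, \citet{basu} and \citet{kong}. Exploring and then running deferred acceptance through the agents' own pulls goes back to \citet{liu20}. That paper and \citet{ucbd3} also show that one agent's exploration can be costly to another. \citet{lin24} study the obstruction caused by ties. The benefit to an agent when its competitors withdraw or truncate is classical \citep{galesoto,rothsoto}, and our Lemma~\ref{lem:prefix} is the optimality argument of \citet{gs} applied to an unfinished run.

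For changing preferences, the closest works are \citet{ghosh} and \citet{muthirayan}. The first treats serial dictatorship with a known drift limit. For more than two agents it needs a black board or the identity of the winner of each collision. The second is centralized and bounds agent-\emph{pessimal} regret by $\widetilde O(\sqrt{LT}(1+\Delta^{-2}))$, with a constant that can be exponential in the market size. \citet{chen} treat arrivals and departures without a common clock. Their bounds are linear in the time of the last event. \citet{kanade} maintain a matching with few blocking pairs under random changes, using central queries. \citet{parikh} and \citet{lin26} study contextual markets. The $T^{2/3}$ rate in the latter comes from near ties, whereas ours appears with constant gaps and comes from the size of the market.

\paragraph{Non-Stationary Bandits}
For one agent, abrupt changes were studied by \citet{garivier}, variation budgets by \citet{besbes}, and slow drift by \citet{krishna}. \citet{auer} obtain regret $\widetilde O(\sqrt{dST})$ without knowing $S$, using randomly timed exploration. Estimating a block average from a random round is standard in adversarial bandits \citep{awerbuch}. Our lower bounds use the short hidden changes of \citet{garivier}. A shared random seed is used for multi-player bandits by \citet{bubeck}.

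\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log(NdT)$.

\section{Problem Setup}
\label{sec:setup}

Agent $j\in[N]$ knows its nonempty set $A_j\subseteq[k]$ of acceptable arms. The market has \emph{degree} at most $d$: we have $|A_j|\le d$, and each arm belongs to at most $d$ of these sets. Each arm has a fixed strict priority order, unknown to the agents. The mean vectors $\mu_{j,t}=(\mu_{j,a,t})_{a\in A_j}\in[0,1]^{A_j}$, for $t\in[T]$, are fixed before play. We extend them as constants before round $1$ and after round $T$.

In each round every agent pulls an acceptable arm or stays idle. Each pulled arm is matched to the highest priority agent who pulled it. The others are told that they are blocked. If $j$ is matched to $a$, it receives $\mu_{j,a,t}$ plus independent, centered, $1$-sub-Gaussian noise. Blocked and idle agents receive $0$. Agents observe nothing else. They know $d$, $T$, the round number and $N$, which is used only inside a logarithm. They share a random seed that is independent of the means. Section~\ref{sec:seed} removes the seed for the markets of \citet{ghosh}.

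At time $t$, agent $j$ ranks $A_j$ by decreasing mean, breaks ties by arm index, and ranks being unmatched last. A matching is \emph{stable} if no agent and acceptable arm prefer each other to their assignments. Let $\nu_t$ be the agent-optimal stable matching at time $t$. Put $g_{j,t}=\mu_{j,\nu_t(j),t}$, and let $y_{j,t}$ be the mean of the arm to which $j$ is actually matched. Each is $0$ if the corresponding match does not exist. Define
\[
R_j=\E\sum_{t=1}^T(g_{j,t}-y_{j,t}),\qquad
R_j^+=\E\sum_{t=1}^T(g_{j,t}-y_{j,t})_+ .
\]
Clearly $R_j\le R_j^+\le T$. The model of \citet{ghosh} has $A_j=[k]$, $k\ge N$, one common priority order, and a \emph{drift limit} $\|\mu_{j,t+1}-\mu_{j,t}\|_\infty\le\delta$. The idle action is our addition.

\section{Warm-up: \DTB\ with one snapshot}
\label{sec:algo}

The algorithm has three parameters: a resolution $\Delta\in(0,1]$, an integer epoch length $h$, and an integer memory $q\ge1$. We describe it for all $q$ and analyze $q=1$ in this section. Set
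\[
\eps=\Delta/10,\qquad w=\big\lceil 64\,d\,\eps^{-2}\log(2NdT)\big\rceil,\qquad M=\lceil T/h\rceil .
\]
We require $h\ge2w+1$. We also assume $T\ge 2w+1$, since otherwise our upper bounds are trivial. Epoch $e\in[M]$ consists of rounds $(e-1)h+1,\dots,eh$, and play stops at $T$.

\begin{definition}[Separated list]
Let $\gamma>0$ and $x\in\mathbb R^{A_j}$. A list $(a_1,\dots,a_p)$ of distinct arms is \emph{$\gamma$-separated for $x$} if $x_{a_i}\ge x_b+\gamma$ for all $i\le p$ and all $b\in A_j\setminus\{a_1,\dots,a_i\}$.
\end{definition}

A separated list is a prefix of the ranking by $x$, however ties are broken. The empty list is always separated.

\paragraph{Snapshots:} Put $\tau_e=w+1$ for all integers $e\le1$. These indices all refer to one initial snapshot. For $2\le e\le M-2$, the seed selects $\tau_e$ uniformly from epoch $e$, independently across epochs. Let $W_t^-=[t-w,t]$ and $W_t^+=[t,t+w]$. A \emph{probe round} is a round in some $W_{\tau_e}^-\cup W_{\tau_e}^+$. Windows may overlap, in which case they share samples.

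\begin{algorithm}[t]
\caption{\DTB\ for agent $j$}
\label{algo:dtb}
\begin{algorithmic}
\STATE \textbf{Input:} resolution $\Delta$, epoch length $h$, memory $q$, snapshot times $(\tau_e)$
\STATE \underline{\texttt{Probe}} (in each probe round):
\STATE \quad Using fresh private randomness, pull each $a\in A_j$ with probability $1/(2d)$; otherwise stay idle.
\STATE \underline{\texttt{Certify}} (after round $\tau_e+w$):
\STATE \quad Let $\hat\mu^-,\hat\mu^+$ be the vectors of empirical means of the matches in $W_{\tau_e}^-$ and $W_{\tau_e}^+$.
\STATE \quad $L_{j,e}\gets$ the longest list that is $6\eps$-separated for both (empty if an estimate is missing).
\STATE \underline{\texttt{Truncate}} (before the first non-probe round of epoch $e$):
\STATE \quad $Q_{j,e}\gets$ the longest common prefix of $L_{j,e-q-1},\dots,L_{j,e-2}$.
\STATE \underline{\texttt{Propose}} (in each non-probe round of epoch $e$):
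\STATE \quad Pull the first arm of $Q_{j,e}$ that has not blocked $j$ in a non-probe round of this epoch.
\STATE \quad If there is no such arm, stay idle.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:dtb} gives the rule for each agent. The delay of two epochs ensures that every list is ready when it is needed. Call a round an \emph{overhead round} for $j$ if it is a probe round or $j$ is blocked in it. Outside probes, $j$ is blocked at most $d$ times per epoch. Hence
\begin{equation}
\label{eq:overhead}
\#\{\text{overhead rounds for }j\}\le(2w+1+d)M\le3wM .
\end{equation}

\subsection{Problem Complexity}

Let $\Delta_t[j]$ be the smallest difference between consecutive means in $j$'s ranking at time $t$, from its best arm down to the arm just below $\nu_t(j)$ (or to the last arm). It is $\infty$ if $j$ is unmatched in $\nu_t$ or has only one arm. Other agents affect $\Delta_t[j]$ only through the position of $\nu_t(j)$, and it is never smaller than the least difference between two of $j$'s own means. Define
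\[
G_j=\#\{t\in[T]:\Delta_t[j]<\Delta\},\qquad V_j=\sum_{t<T}\|\mu_{j,t+1}-\mu_{j,t}\|_\infty .
\]
The \emph{variation} of $j$ on an interval is the part of this sum inside the interval.

\begin{definition}[Clear and regular rounds]
Round $t$ is \emph{clear for $j$} if $\Delta_t[j]\ge\Delta$ and the variation of $j$ on $[t-w,t+w]$ is at most $\eps$. Let $U_j$ count the rounds that are not clear for $j$.

Let $\bar\mu^\pm_{i,t}$ be the average of $\mu_{i,s}$ over $s\in W_t^\pm$. Round $t$ is \emph{regular} if, for each agent $i$, at least one of $\bar\mu^-_{i,t},\bar\mu^+_{i,t}$ is within $\eps$ of $\mu_{i,t}$ in sup norm. Let $I$ count the rounds that are not regular.
\end{definition}

Each increment lies in $2w$ of the intervals $[t-w,t+w]$, so $U_j\le G_j+2wV_j/\eps$. If $j$ has $S_j$ stationary pieces, then also $U_j\le G_j+2wS_j$. The only market-wide quantity is $I$, and it vanishes in both standard models.

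\textbf{\textit{Smooth drift:}} If the drift limit satisfies $\delta\le\eps/w$, then $I=0$ and $U_j=G_j$. This condition holds when $\Delta\ge C(d\delta\log(2NdT))^{1/3}$.

\textbf{\textit{Abrupt changes:}} If the means are piecewise constant and two changes of the \emph{same} agent are at least $2w$ rounds apart, then $I=0$. Indeed, for each agent, one of $W_t^\pm$ lies in the piece containing $t$. Different agents may change at arbitrary relative times.

\subsection{Regret Guarantee}

\begin{theorem}[Regret]
\label{thm:regret}
In every market, \DTB\ with $q=1$ satisfies, for every agent $j$,
\[
R_j\le 3wM+h(4+3V_j)+U_j+I+2 .
\]
In particular, let $V\ge1$ and $h=\max\{2w+1,\lceil\sqrt{wT/V}\rceil\}$. Then every agent with $V_j\le V$ has
\[
R_j\le \frac{C}{\Delta}\sqrt{dVT\log(2NdT)}+U_j+I .
\]
\end{theorem}

When snapshots stay accurate for a few epochs, the same algorithm also controls shortfall.

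\begin{proposition}
\label{prop:fresh}
Run \DTB\ with $q=1$.
\begin{enumerate}
\item[(a)] If the drift limit satisfies $4h\delta\le\eps$, then $R_j^+\le3wM+G_j+2$.
\item[(b)] If there are at most $L$ times at which any mean changes, then $R_j^+\le3wM+4hL+G_j+2$.
\end{enumerate}
\end{proposition}

\paragraph{Discussion:}
\textbf{\textit{Forced exploration can be avoided.}} Consider the motivating example of \citet{ghosh}, in which Agent 1 is volatile and nearly indifferent while Agent 2 has constant, separated means. Their bound for Agent 2 contains the inverse squared gap of Agent 1 in every block of time. If $I=0$, Theorem~\ref{thm:regret} with $V=1$ gives Agent 2 regret $\widetilde O(\sqrt{kT}/\Delta)$. If a drift limit $0<\delta\le\eps/(12w)$ is known, part (a) with $h=\lfloor\eps/(4\delta)\rfloor$ gives every agent, in every market,
\begin{equation}
\label{eq:smooth}
R_j^+\le\widetilde O\big(d/\Delta^2+d\delta T/\Delta^3\big)+G_j .
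\end{equation}

\textbf{\textit{Who pays.}} An agent that cannot resolve its own ranking may stay idle, which explains the term $G_j$. So a nearly indifferent top-ranked agent can do worse than under \texttt{DNCB}. Theorem~\ref{thm:lower} shows that, for shortfall, such a sacrifice is necessary to protect the others.

\textbf{\textit{Few changes in total.}} For $L\ge1$ and $G_j=0$, part (b) with $h=\max\{2w+1,\lceil\sqrt{wT/L}\rceil\}$ gives $R_j^+=\widetilde O(\sqrt{dLT}/\Delta)$. This is a decentralized, agent-optimal counterpart of the bound of \citet{muthirayan}. It still counts everyone's changes. We now remove that dependence.

\section{\DTB\ with a cooling-off period}
\label{sec:cool}

With $q=1$, an agent may receive a good arm two epochs after it was entitled to it. This is harmless for regret but not for shortfall. With $q>1$, an agent whose ranking has changed gives up the affected part of its list until $q$ consecutive snapshots agree again. During this \emph{cooling-off period} it may be idle even though it knows its new ranking. The room it leaves protects other agents against changes that nobody has detected yet.

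\begin{definition}[Steady agent]
Agent $j$ is \emph{$(S,G)$-steady} if all but $G$ rounds of $[T]$ are covered by at most $S$ disjoint intervals $J\subseteq[T]$ with the following property. There is a list $P_J$ which, for every $t\in J$, is $\Delta$-separated for $\mu_{j,t}$ and contains $\nu_t(j)$ whenever $j$ is matched in $\nu_t$.
\end{definition}

An agent with $S$ stationary pieces and $G_j=0$ is $(S,0)$-steady: take the longest $\Delta$-separated list on each piece. An agent whose means are pairwise $2\Delta$ apart in all but $G$ rounds is $(1+2V_j/\Delta,\,G)$-steady. To see this, repeatedly start an interval at the next such round and extend it while its variation is at most $\Delta/2$.

\subsection{Regret Guarantee}

\begin{theorem}[Shortfall]
\label{thm:shortfall}
In every market, \DTB\ satisfies, for every $(S,G)$-steady agent $j$,
\[
R_j^+\le3wM+\frac{2\kappa T}{q}+5Sqh+G+I+2 .
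\]
Here $\kappa=1$ if the means of $j$ are constant on each of its intervals, and $\kappa=d$ otherwise.
\end{theorem}

\paragraph{Discussion:} Suppose $I=0$. Fix $\alpha\in(0,1]$ and take $q=\lceil1/\alpha\rceil$ and $h=3wq$. Then every agent with $S_j$ stationary pieces and $G_j=0$ has
\begin{equation}
\label{eq:frontier}
R_j^+\le C\Big(\alpha T+\frac{d\,S_j\log(2NdT)}{\alpha^2\Delta^2}\Big).
\end{equation}
This holds for all such agents at once, and the algorithm knows none of the $S_j$. The first term is paid by everybody. The second is a price per change, paid by the agent who changes. The choice $\alpha=(dS/(\Delta^2T))^{1/3}$ gives $\widetilde O((dS/\Delta^2)^{1/3}T^{2/3})$ to every agent with $S_j\le S$.

\section{Lower Bounds}
\label{sec:lower}

In this section a policy may choose all pulls from the pooled observations of all agents. The noise in our constructions is standard Gaussian, except in Remark~\ref{rem:regular}.

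\paragraph{The market:} Let $\Delta\le1/4$ and let $1\le r\le m$ be integers. Take a rooted tree with $m$ leaves in which every internal node has two children. There is an arm $a_x$ for each node $x$, and there are further arms $b_1,\dots,b_m$. All arms rank the agents in the following order.
\begin{itemize}
\item \emph{Triggers} $i\in[m]$. Trigger $i$ accepts the arm of leaf $i$, with mean $1/2$. It also accepts $b_i,\dots,b_{i+r-1}$ (indices modulo $m$), each with base mean $1/2-\Delta$.
\item \emph{Witnesses} $i\in[m]$. Witness $i$ accepts only $b_i$, with mean $1/2$.
\item \emph{Relays}, one per internal node, with children before parents. The relay of $x$ accepts the arms of its two children, with means $1$ and $3/4$, and $a_x$, with mean $1/2$.
\item One \emph{outsider}, who accepts only the arm of the root, with mean $1/2$.
\end{itemize}
There are $3m$ agents and $3m-1$ arms, and the degree is at most $\max\{3,r+1\}$.

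\paragraph{The environments:} Divide time into slots of $D$ rounds. A \emph{bump} raises the mean of one trigger for one of its $b$-arms by $2\Delta\varphi(u)$ in the $u$-th round of one slot. We allow either of two shapes: the \emph{abrupt} shape $\varphi\equiv1$, or the \emph{smooth} shape $\varphi(u)=\min\{1,3u/D,3(D-u)/D\}$. For a fixed shape, let $\mathcal F$ consist of the environments with at most one bump per slot and at most $B$ bumps per trigger. Only triggers ever change.

\begin{theorem}[Price of protecting stationary agents]
\label{thm:lower}
Let $0<\alpha\le1/(384m)$, and let $D$ be the largest multiple of $3$ not exceeding $r/(64\alpha\Delta^2)$. Suppose that $T\ge D$ and that $B\ge2^{16}\alpha^2\Delta^2T/(rm)$ is an integer. If a policy gives every witness, every relay and the outsider shortfall at most $\alpha T$ throughout $\mathcal F$, then some trigger has shortfall at least $T/(192m)$ in some environment of $\mathcal F$.
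\end{theorem}

Let $\mathcal C$ be the class of markets with $N$ agents and degree at most $d$ in which $\Delta_t[j]\ge\Delta$ for all $j,t$, and each agent changes its means at most $S-1$ times, at least $2w$ rounds apart. Write
\[
\mathcal R=\inf_{\text{policies}}\ \sup_{\mathcal C}\ \max_jR_j,\qquad
\mathcal R^+=\inf_{\text{policies}}\ \sup_{\mathcal C}\ \max_jR_j^+,\qquad
\rho=\frac{dS}{\Delta^2T}.
\]

\begin{theorem}[Minimax rates]
\label{thm:minimax}
Let $d,S\ge3$, $N\ge3d$ and $\Delta\le1/4$. Suppose that $\rho^{-1/3}\ge C\max\{d,\log(2NdT)\}$ for a sufficiently large universal $C$. Then
\[
\mathcal R^+=\widetilde\Theta\Big(T\min\big\{\sqrt{N\rho},\ \rho^{1/3}\big\}\Big),
\qquad
c\sqrt{dST}\le\mathcal R\le\widetilde O\big(\sqrt{dST}/\Delta\big).
\]
The upper bounds are attained by \DTB. The lower bounds hold for centralized policies in serial dictatorships, and the one for $\mathcal R$ holds for an agent without competitors.
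\end{theorem}

\paragraph{Discussion:}
\textbf{\textit{A critical market size.}} For $N$ below $\rho^{-1/3}$, it is optimal to follow every change in the market, and shortfall grows like $\sqrt N$. For larger $N$, cooling off is optimal, and further agents cost only logarithmic factors.

\textbf{\textit{The trade-off \eqref{eq:frontier} is tight for bounded degree.}} Fix $\alpha\le1/384$, $T\ge1/(64\alpha\Delta^2)$ and $B\ge1$. Take abrupt bumps, $r=1$ and $m=\lceil2^{16}\alpha^2\Delta^2T/B\rceil$. If $m\le1/(384\alpha)$, then protecting stationary agents at level $\alpha T$ costs some agent with at most $2B$ changes at least $c\min\{T,B/(\alpha^2\Delta^2)\}$. Otherwise $B/(\alpha^2\Delta^2)=O(\alpha T)$, and the price of the changes is absorbed by the first term of \eqref{eq:frontier}. In particular, no policy gives all agents their own rates $\widetilde O(S_j^{1/3}T^{2/3})$ simultaneously, even with three agents and constant gaps. Protecting the stationary ones at that level forces linear shortfall on an agent with $\widetilde O(T^{1/3})$ changes.

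\textbf{\textit{Smooth drift.}} Take smooth bumps, $m=r=1$, $\alpha=\delta/(768\Delta^3)$ and the smallest allowed $B$. The drift is $6\Delta/D\le\delta$. Stationary agents have $G_j=0$, and the trigger has $G_j\le BD\le D+1024\alpha T$. So when $\delta/\Delta^3$ and $\Delta/(\delta T)$ are small, no policy guarantees $R_j^+\le\alpha T+O(G_j)$ to all agents. The term $\delta T/\Delta^3$ in \eqref{eq:smooth} is therefore necessary.

\begin{remark}[Some regularity is necessary]
\label{rem:regular}
The term $I$ cannot be deleted from our upper bounds. Take $m=r=1$ and Bernoulli rewards. In one environment, the trigger's mean for $b_1$ is always $1/4$. In a second, it is drawn in advance, independently for each round, to be $1$ with probability $1/4$ and $0$ otherwise. The observations have the same law. Let $x$ be the expected fraction of rounds in which the outsider is matched. In the first environment, the trigger or the witness has regret at least $xT/4$. In the second, the outsider has average regret $(1/4-x)T/2$. So some agent with constant, separated means has regret at least $T/24$.
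\end{remark}

\section{\DTB\ without a Shared Seed}
\label{sec:seed}

In a complete serial dictatorship, the top agent can distribute the snapshot times through collisions.

\begin{lemma}
\label{lem:seed}
Suppose that $A_j=[k]$ for all $j$, that $k\ge N$, and that all arms have the same priority order. Then Theorems~\ref{thm:regret} and~\ref{thm:shortfall} and Proposition~\ref{prop:fresh} hold with private randomness only, at an additional cost of $2wM$ per agent.
\end{lemma}

This needs neither a black board nor the identity of the winner of a collision.

\section{Conclusion and open problems}

In a changing market, agents can be protected from each other's changes. For regret, this protection preserves the single-agent rate in $d$, $S$ and $T$. For shortfall, it raises the exponent of $T$ from $1/2$ to $2/3$ in large markets, and no platform can do better. Several questions remain: (a) the exact dependence of $\mathcal R$ on $\Delta$; (b) whether each agent can have regret $\widetilde O(\sqrt{S_jT})$ without a common tuning, given that the analogous statement for shortfall is false; and (c) whether agents can be given incentives to cool off, since \DTB\ assumes that they follow the protocol.

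\clearpage
\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:regret}}

\subsection{Technical Preliminaries}

The results of this subsection hold for every $q$.

\begin{definition}[Good Event]
Let $\mathcal E$ be the event that, for every snapshot time $\tau$, every agent $j$ and both signs, the estimate $\hat\mu^\pm$ is defined and $\|\hat\mu^\pm-\bar\mu^\pm_{j,\tau}\|_\infty\le\eps$.
\end{definition}

\begin{proposition}
\label{prop:good}
$\mathbb P[\mathcal E^c]\le2/T$.
\end{proposition}

\begin{proof}
Condition on the snapshot times. Fix a window $W$, an agent $j$ and an arm $a\in A_j$. In a probe round, $j$ is matched to $a$ with probability at least
\[
\frac1{2d}\Big(1-\frac{d-1}{2d}\Big)\ge\frac1{4d}.
\]
This probability is the same in all probe rounds, and the events are independent across rounds and independent of the noise. By the Chernoff bound, the number $n$ of these matches in $W$ is below $w/(8d)$ with probability at most $e^{-w/(32d)}$.

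Given $n$, the rounds of these matches form a uniform $n$-element subset of $W$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem~4]{hoeffding}. As the means lie in $[0,1]$, their average over this subset is sub-Gaussian around their average over $W$, with variance proxy $1/(4n)$. The noise adds $1/n$. So for $n\ge w/(8d)$, the error exceeds $\eps$ with probability at most
\[
2e^{-2n\eps^2/5}\le2e^{-w\eps^2/(20d)} .
\]
By the choice of $w$, the two failure probabilities sum to at most $3(2NdT)^{-2}$. There are at most $2NdT$ triples $(W,j,a)$, and a union bound finishes the proof.
\end{proof}

\begin{lemma}[Certified lists]
\label{lem:cert}
On $\mathcal E$, the following hold for every agent $j$ and snapshot $e$.
\begin{enumerate}
\item[(i)] If one of $\bar\mu^\pm_{j,\tau_e}$ is within $\eps$ of $\mu_{j,s}$ in sup norm, then $L_{j,e}$ is a prefix of $j$'s ranking at time $s$. In particular, if $\tau_e$ is regular, this holds for all agents with $s=\tau_e$.
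\item[(ii)] Any list that is $8\eps$-separated for both of $\bar\mu^\pm_{j,\tau_e}$ is a prefix of $L_{j,e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Moving a vector by $\eta$ in sup norm reduces separation by at most $2\eta$. In (i), one estimate is within $2\eps$ of $\mu_{j,s}$, so $L_{j,e}$ is $2\eps$-separated for $\mu_{j,s}$. In (ii), the list is $6\eps$-separated for both estimates. All such lists are prefixes of the longest one.
\end{proof}

\begin{lemma}[Truncated proposals]
\label{lem:prefix}
Fix an epoch $e$ and any time $s$. Suppose that $Q_{i,e}$ is a prefix of $i$'s ranking at time $s$ for every agent $i$. If $Q_{j,e}$ contains $\nu_s(j)$, then in each of its non-overhead rounds of epoch $e$, agent $j$ is matched to $\nu_s(j)$ or to an earlier arm of $Q_{j,e}$.
\end{lemma}

\begin{proof}
Consider only the non-probe rounds of epoch $e$. We claim that no agent is ever blocked at its partner in $\nu_s$. Otherwise take the first round in which this happens. Say that $i'$ is blocked at $a=\nu_s(i')$, and that $a$ is matched to $i$ in that round.

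Since $Q_{i,e}$ is a prefix of $i$'s ranking at time $s$, agent $i$ was blocked in earlier rounds at every arm that it ranks above $a$. By the choice of the round, none of these arms is $\nu_s(i)$. Neither is $a$. So at time $s$, agent $i$ prefers $a$ to its assignment in $\nu_s$, and $a$ prefers $i$ to $i'$. This contradicts stability and proves the claim.

Hence $j$ never moves beyond $\nu_s(j)$ in its list. It is never idle in these rounds, so it is matched whenever it is not blocked.
\end{proof}

\subsection{Reward in one epoch}

Let $q=1$, so that $Q_{i,e+2}=L_{i,e}$. Fix $j$, and let $X$ be the set of rounds that are regular and clear for $j$. For $2\le e\le M-3$, epochs $e$, $e+1$ and $e+2$ are complete. Let $v_e$ be the variation of $j$ on their union. Then $\sum_ev_e\le3V_j$.

We claim that on $\mathcal E$, every non-overhead round $t$ of epoch $e+2$ satisfies
\begin{equation}
\label{eq:replay}
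y_{j,t}\ge g_{j,\tau_e}\mathbf 1\{\tau_e\in X\}-v_e .
\end{equation}
This is trivial if $\tau_e\notin X$ or $j$ is unmatched in $\nu_{\tau_e}$. Otherwise, the prefix of $j$'s ranking that ends at $\nu_{\tau_e}(j)$ is $10\eps$-separated for $\mu_{j,\tau_e}$. Both window averages are within $\eps$ of $\mu_{j,\tau_e}$, because $\tau_e$ is clear. By Lemma~\ref{lem:cert}(ii), $L_{j,e}$ contains $\nu_{\tau_e}(j)$. By Lemma~\ref{lem:cert}(i), we may apply Lemma~\ref{lem:prefix} with $s=\tau_e$. So $j$ is matched to an arm whose mean at time $\tau_e$ was at least $g_{j,\tau_e}$. That mean has since fallen by at most $v_e$, which proves \eqref{eq:replay}.

\subsection{Total regret up to time $T$}

Define
\[
Z=\sum_{e=2}^{M-3}h\,g_{j,\tau_e}\mathbf 1\{\tau_e\in X\}-3hV_j-3wM .
\]
By \eqref{eq:overhead} and \eqref{eq:replay}, we have $\sum_ty_{j,t}\ge Z$ on $\mathcal E$. Since $Z\le T$ and $y_{j,t}\ge0$, Proposition~\ref{prop:good} gives $\E\sum_ty_{j,t}\ge\E Z-2$.

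The set $X$ and the sequence $g_{j,t}$ are deterministic, and $\tau_e$ is uniform. Therefore
\[
\E\big[h\,g_{j,\tau_e}\mathbf 1\{\tau_e\in X\}\big]=\sum_{t\in X\cap\,\text{epoch }e}g_{j,t}.
\]
At most $4h$ rounds lie outside epochs $2,\dots,M-3$, and at most $U_j+I$ lie outside $X$. This proves the first bound.

For the stated $h$, we have $3wM+h(4+3V)+2=O(\sqrt{wVT}+wV)$. If $wV\le T$, this is $O(\sqrt{wVT})$. If $wV>T$, then $R_j\le T\le\sqrt{wVT}$. This proves the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:fresh}}

Call a round $t$ of epoch $e$ \emph{fresh} if, for every agent $i$, both of $\bar\mu^\pm_{i,\tau_{e-2}}$ are within $\eps$ of $\mu_{i,t}$. Suppose that $\mathcal E$ holds and $t$ is fresh. By Lemma~\ref{lem:cert}(i), every $Q_{i,e}$ is a prefix of $i$'s ranking at time $t$. If $j$ is matched in $\nu_t$ and $\Delta_t[j]\ge\Delta$, then $Q_{j,e}$ contains $\nu_t(j)$ by Lemma~\ref{lem:cert}(ii). Lemma~\ref{lem:prefix} with $s=t$ then gives $y_{j,t}\ge g_{j,t}$, unless $t$ is an overhead round. Hence
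\[
R_j^+\le3wM+G_j+2+\E\,\#\{t:t\text{ is not fresh}\}.
\]
Round $t$ and both windows of $\tau_{e-2}$ lie within epochs $e-3,\dots,e$. In case (a), every round is therefore fresh. In case (b), each change affects at most four epochs. \qed

\section{Proof of Theorem~\ref{thm:shortfall}}

\subsection{Calm blocks}

Group the epochs into consecutive \emph{blocks} of $q$ epochs. A complete block is \emph{calm} if it lies, together with the $q+2$ epochs before it, inside one of the intervals $J$ of agent $j$. A round of $J$ belongs to a calm block unless it is among the first $(2q+2)h$ or the last $qh$ rounds of $J$. So at most $G+5Sqh$ rounds lie outside calm blocks. We charge one unit for each of these rounds, for each irregular round and for each overhead round.

Fix a calm block, with first epoch $e_0$, and write $P_J=(a_1,\dots,a_p)$. The windows of all snapshots used in the block lie in $J$. Separation is preserved by averaging, so $P_J$ is $\Delta$-separated for all the corresponding window averages of $j$. On $\mathcal E$, Lemma~\ref{lem:cert}(ii) shows that $P_J$ is a prefix of $Q_{j,e}$ for every epoch $e$ of the block.

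\subsection{Shortfall occurs only at records}

For $t\in J$, let $r_t$ be the position of $\nu_t(j)$ in $P_J$, with $r_t=p+1$ if $j$ is unmatched. Put $f_t(i)=\mu_{j,a_i,t}$ for $i\le p$, and $f_t(p+1)=0$. Then $f_t$ is non-increasing and $g_{j,t}=f_t(r_t)$. Define
\[
c_i=\max_{t\in J}\big(f_t(i)-f_t(i+1)\big),\qquad i\in[p].
\]
We have $\sum_ic_i\le\kappa$. Indeed, each $c_i$ is at most $1$, and the sum telescopes if the means are constant on $J$.

For an epoch $e$ of the block, let
\[
u_e=\min\{r_{\tau_{e'}}:\ e_0\le e'\le e-2,\ \tau_{e'}\text{ is regular}\},
\]
with $u_e=p+1$ if the set is empty. Every $e'$ in this range satisfies $e'\ge e-q-1$. So for \emph{every} agent $i$, the list $Q_{i,e}$ is a prefix of $L_{i,e'}$. On $\mathcal E$, and for regular $\tau_{e'}$, it is therefore a prefix of $i$'s ranking at time $\tau_{e'}$.

If $u_e\le p$, apply Lemma~\ref{lem:prefix} at a snapshot attaining the minimum. In every non-overhead round $t$ of epoch $e$, agent $j$ is matched to one of $a_1,\dots,a_{u_e}$, so $y_{j,t}\ge f_t(u_e)$. The last inequality is trivial if $u_e=p+1$. In both cases, on $\mathcal E$,
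\begin{equation}
\label{eq:record}
(g_{j,t}-y_{j,t})_+\le\big(f_t(r_t)-f_t(u_e)\big)_+\le\sum_{i=1}^pc_i\,\mathbf 1\{r_t\le i<u_e\}.
\end{equation}

\subsection{Counting records}

Fix $i\in[p]$. Let $\pi_e$ be the fraction of rounds $t$ in epoch $e$ that are regular and have $r_t\le i$. These fractions are deterministic. As the snapshots are independent and uniform,
\[
\mathbb P[u_e>i]=\prod_{e'=e_0}^{e-2}(1-\pi_{e'}).
\]
So the expected number of regular rounds of the block in which the $i$-th indicator of \eqref{eq:record} equals one is
\[
h\sum_{e=e_0}^{e_0+q-1}\pi_e\prod_{e'=e_0}^{e-2}(1-\pi_{e'})\le2h .
\]
For the inequality, split the sum by the parity of $e$, and keep only the factors with the same parity as $e$. Each of the two resulting sums has the form $\sum_lx_l\prod_{l'<l}(1-x_{l'})=1-\prod_l(1-x_l)\le1$.

The right side of \eqref{eq:record}, summed over the regular rounds of the block, thus has expectation at most $2\kappa h$. There are at most $T/(qh)$ calm blocks, which contribute at most $2\kappa T/q$ in total. The charged rounds contribute at most $G+5Sqh+I+3wM$, and $\mathcal E^c$ contributes at most $2$. \qed

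\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Stable matchings}

The market is a serial dictatorship, so its stable matching is obtained by letting the agents choose in order. In a slot without a bump, each trigger takes its leaf, each witness takes its $b$-arm, and each relay takes the arm of its own node. All these agents have stable reward $1/2$. The outsider is unmatched.

In the middle third of a slot with a bump, $\varphi=1$ for both shapes. The affected trigger takes the bumped arm and vacates its leaf. The relay above that leaf takes the vacant arm and vacates its own, and this continues to the root. So the outsider has stable reward $1/2$.

\subsection{A random environment}

Our assumptions give $r/(64\alpha\Delta^2)\ge96$, so $D\ge r/(128\alpha\Delta^2)$. There are $n=\lfloor T/D\rfloor\ge T/(2D)$ complete slots. Put $\theta=48\alpha\le1/8$.

Let $\mathcal Z$ be the set of the $mr$ pairs consisting of a trigger and one of its $b$-arms. Independently for each complete slot, with probability $\theta$, select a uniform pair from $\mathcal Z$. Bump that pair unless its trigger is \emph{exhausted}, meaning that it has already had $B$ bumps. The resulting environment lies in $\mathcal F$ and can be drawn before play. By Markov's inequality, a given trigger is exhausted at a given slot with probability at most
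\begin{equation}
\label{eq:exhaust}
\frac{n\theta}{mB}\le\frac{48\cdot128\,\alpha^2\Delta^2T}{rmB}\le\frac18 .
\end{equation}
From now on, shortfalls are averaged over this environment. The assumed bounds $\alpha T$ continue to hold.

Fix a slot, and condition on all earlier selections, actions and observations. The selection for this slot is independent of them. Let $P_0$ be the law of the play in the slot if there is no bump, and $P_z$ its law if $z$ is bumped. We define $P_z$ in this way also when the trigger of $z$ is exhausted. Let $n_z$ be the expected number of matches of the pair $z$ under $P_0$. Let $x_0$ and $x_z$ be the expected fractions of the middle third in which the outsider is matched, under $P_0$ and $P_z$ respectively.

The two environments differ only in the means of $z$, by at most $2\Delta$. The chain rule gives $\mathrm{KL}(P_0\|P_z)\le2\Delta^2n_z$. By Pinsker's inequality,
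\begin{equation}
\label{eq:pinsker}
x_z-x_0\le\mathrm{TV}(P_0,P_z)\le\Delta\sqrt{n_z}\le\tfrac14+\Delta^2n_z .
\end{equation}
Let $\bar n$ be the average of $\E n_z$ over slots and pairs, and let $\bar x$ be the average of $\E x_0$ over slots.

\subsection{Shortfall of the agents}

\textit{The witnesses limit exploration.} Conditionally on the past, a slot has no bump with probability at least $1/2$. In such a slot, each match of a pair in $\mathcal Z$ costs the corresponding witness $1/2$. Summing over the witnesses gives $m\alpha T\ge nmr\bar n/4$. Hence
\begin{equation}
\label{eq:explore}
\Delta^2\bar n\le\frac{4\alpha\Delta^2T}{nr}\le\frac{8\alpha\Delta^2D}{r}\le\frac18 .
\end{equation}

\textit{The outsider must be served even without a bump.} A bump of $z$ costs the outsider at least $(D/6)(1-x_z)$ in conditional expectation. For any event $A$ we have $\mathbf 1_{A^c}(1-x_z)\ge1-x_z-\mathbf 1_A$. Apply this with $A$ the event that the trigger of $z$ is exhausted. Then \eqref{eq:exhaust}, \eqref{eq:pinsker} and \eqref{eq:explore} give
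\[
\alpha T\ge\frac{n\theta D}6\Big(1-\bar x-\frac14-\frac18-\frac18\Big)=8\alpha nD\Big(\frac12-\bar x\Big).
\]
Since $nD\ge T/2$, it follows that $\bar x\ge1/4$.

\textit{The triggers pay.} There are only $3m-1$ arms, so whenever the outsider is matched, some other agent is not. In a slot without a bump, that agent loses $1/2$. The total shortfall of the agents other than the outsider is therefore at least
\[
n\cdot\frac12\cdot\frac D3\cdot\bar x\cdot\frac12\ge\frac T{96}.
\]
The $2m-1$ witnesses and relays account for at most $2m\alpha T\le T/192$. So some trigger has average shortfall at least $T/(192m)$, and it has at least this shortfall in some environment of $\mathcal F$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper bounds}

In $\mathcal C$ we have $I=0$, $G_j=0$, $V_j\le S$ and $U_j\le2wS$. Every agent is $(S,0)$-steady with $\kappa=1$. Also $wS=O(\rho T\log(2NdT))$, which is at most $T$ by the assumption on $\rho$.

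Theorem~\ref{thm:regret} with $V=S$ gives the upper bound on $\mathcal R$. Inequality \eqref{eq:frontier} with $\alpha=\rho^{1/3}$ gives $\mathcal R^+=\widetilde O(T\rho^{1/3})$. Proposition~\ref{prop:fresh}(b), with $L=NS$ and $h=\max\{2w+1,\lceil\sqrt{wT/L}\rceil\}$, gives $\mathcal R^+=O(\sqrt{wLT}+wL)$. Together with $\mathcal R^+\le T$, this yields $\mathcal R^+=O(\sqrt{wLT})=\widetilde O(T\sqrt{N\rho})$.

\subsection{Lower bound on shortfall}

Use the market of Section~\ref{sec:lower} with abrupt bumps and
\[
r=d-1,\quad m=\min\big\{\lfloor N/3\rfloor,\lceil\rho^{-1/3}\rceil\big\},\quad
B=\Big\lfloor\frac{S-1}2\Big\rfloor,\quad
\alpha=\min\Big\{\frac1{384m},\frac{\sqrt{m\rho}}{1024}\Big\}.
\]
Give each of the remaining $N-3m$ agents one private arm with a constant mean. Then $r\le m$, the degree is at most $d$, and
\[
c\min\{\sqrt{N\rho},\rho^{1/3}\}\le\alpha\le\rho^{1/3}.
\]
We check the remaining conditions. First,
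\[
\frac{2^{16}\alpha^2\Delta^2T}{rm}\le\frac{dS}{16r}\le\frac S4\le B .
\]
Second, $\alpha\ge c\sqrt\rho$ and $d/\Delta^2\le\rho T$ give $D=O(\sqrt\rho\,T)$, so $D\le T$. Third, $D\ge d\rho^{-1/3}/(256\Delta^2)\ge2w$. The last two conclusions use the assumption on $\rho$. Each trigger changes at most $2B\le S-1$ times, only at slot boundaries, and $\Delta_t[j]\ge\Delta$ throughout. Hence $\mathcal F\subseteq\mathcal C$.

If a policy gave every agent shortfall at most $\alpha T$ on $\mathcal C$, Theorem~\ref{thm:lower} would produce a trigger with shortfall at least $T/(192m)\ge2\alpha T$. This is a contradiction, so $\mathcal R^+\ge\alpha T$.

\subsection{Lower bound on regret}

This is a standard single-agent argument. We include it to respect the constraints of $\mathcal C$. Keep one trigger, with its arm of mean $1/2$ and its $r=d-1$ other arms, and give every other agent a private arm. The trigger's regret is nonnegative in every round. Keep $B$ as above, and draw abrupt bumps as in Appendix~\ref{app:lower}, now with
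\[
D=\Big\lceil\frac1\Delta\sqrt{\frac{2rT}B}\Big\rceil=\Theta\Big(\frac d{\Delta^2\sqrt\rho}\Big),\qquad\theta=\frac r{4\Delta^2D}.
\]
The assumption on $\rho$ gives $2w\le D\le T$. So the environments lie in $\mathcal C$, and $\theta\le1/2$ and $1/D\le\Delta^2$. The probability of exhaustion is at most $T\theta/(DB)\le1/8$.

Define $P_0$, $P_z$, $n_z$ and $\bar n$ as before. A slot without a bump costs at least $\Delta\sum_zn_z$. By the total variation bound in \eqref{eq:pinsker}, the expected fraction of the slot spent on $z$ under $P_z$ is at most
\[
\frac{n_z}D+\frac14+\Delta^2n_z\le\frac14+2\Delta^2n_z .
\]
Every other round of a slot in which $z$ is bumped costs at least $\Delta$. The average regret per slot is therefore at least
\[
\frac{\Delta r\bar n}2+\theta\Delta D\Big(\frac58-2\Delta^2\bar n\Big)=\frac{5r}{32\Delta}.
\]
There are at least $T/(2D)$ complete slots, so $\mathcal R\ge5rT/(64\Delta D)\ge c\sqrt{dST}$. \qed

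\section{Proof of Lemma~\ref{lem:seed}}

In each of the first $N$ rounds, the agents who have not yet been matched pull arm $1$, and the rest stay idle. The agent matched in round $s$ learns that its rank is $s$.

The top agent then draws the offsets of the snapshots within their epochs. There are fewer than $M$ random offsets, and there are none unless $h\le T$. Each takes at most $\lceil\log_2T\rceil$ bits. For each bit and each rank $j\ge2$, reserve one round. In that round, agent $j$ pulls arm $1$, the top agent pulls arm $1$ exactly when the bit is one, and everyone else stays idle. Agent $j$ reads the bit from whether it is blocked.

Since $N\le d$, this takes at most $N+NM\lceil\log_2T\rceil\le2wM$ rounds. Reserve the first $2wM$ rounds for it, and run \DTB\ with the same $w$, $h$ and $q$ on the remaining rounds. If fewer than $2w+1$ rounds remain, the claimed bounds are trivial. Otherwise all snapshot windows lie within the remaining rounds, so the proofs above apply to them with regular and clear rounds defined as before. The reserved rounds cost each agent at most $2wM$. \qed

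\end{document}
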